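# A Short Proof of Geometric Convergence for Variance Reduced AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

VRSPAM is a variance reduced stochastic proximal algorithm that minimizes a pairwise square-loss surrogate for the Area under the ROC curve (AUC). Dan and Sahoo showed that it converges geometrically. We give a short, self-contained proof over their whole range of step sizes. Two terms of the stochastic gradient cancel, leaving an affine map of rank at most one. The triangle inequality then bounds every individual update, and no variance estimate is needed. The contraction factor obtained is smaller than the one the original argument establishes. The factor in the original statement differs from the latter by an indexing error. We prove the stated bound whenever the regularizer is not very strong, and show by a two-point example that it is false in general.

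## 1 Introduction

When one class is rare, a classifier is usually judged by its AUC, the probability that it ranks a random positive example above a random negative one. This criterion involves pairs of examples, which is an obstacle for methods that sample one example at a time. For the square loss, Ying et al. (2016) removed the obstacle with a saddle point formulation. Natole et al. (2018) used that formulation to build the proximal method SPAM, whose rate is sublinear. Dan and Sahoo (2019) combined SPAM with the SVRG estimator of Johnson and Zhang (2013) to obtain VRSPAM.

Their main theorem concerns a $\beta$-strongly convex regularizer, data of norm at most $M$, a step size $\eta<\beta/(128M^4)$, and stages of $m$ steps. Put

$$
C=\frac{1+128M^4\eta^2}{(1+\eta\beta)^2},\qquad
D=\frac{128M^4\eta^2}{(1+\eta\beta)^2},\qquad
\alpha(\lambda)=C^m+\lambda D\sum_{j=0}^{m-1}C^j. \tag{1}
$$

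The theorem states that $\alpha(C)<1$, and that $s$ stages multiply the mean squared distance to the optimum by at most $\alpha(C)^s$. Its proof uses four lemmas: unbiasedness and a Lipschitz bound, both from Natole et al. (2018), an inequality for the constants, and a second moment bound for the update. It also quotes the cocoercivity of proximal maps.

The statement needs a correction. The proof reaches the recursion $r_{t+1}\le Cr_t+Dr_0$ and unrolls it with $\sum_{j=1}^{m}C^j$ in place of $\sum_{j=0}^{m-1}C^j$. What it establishes is therefore the larger factor $\alpha(1)$.

Several other analyses of SVRG are relevant. The proof of Xiao and Zhang (2014), recently presented in compact form by Fareed and Lodhi (2026), requires convex component functions and averaged snapshots, and VRSPAM has neither. The closest general result is due to Balamurugan and Bach (2016). They treat monotone operators, with a prescribed step size and stage length, by adding a variance estimate to the classical forward-backward argument. Tan et al. (2016) treat last-iterate snapshots without a proximal step. They avoid centering the noise, as we do, but use cocoercivity of each component. Du et al. (2017) write the SVRG error for affine updates in terms of random matrices, and then bound its variance.

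In this paper we prove the theorem with the factor $\alpha(1/3)<\alpha(1)$ for all admissible parameters. We keep the forward-backward outline used by Balamurugan and Bach and by Dan and Sahoo, and we write the error in matrix form as Du et al. do. The simplification comes from a closed formula for the stochastic gradient. The formula makes unbiasedness a direct calculation and halves the Lipschitz constant. This leaves enough room to replace the variance analysis by a deterministic bound, so averaging is needed only to find the sign of one inner product. The entire proof is Lemma 1 and Sections 4.1–4.2. From convex analysis it uses only the definition of strong convexity and the first order optimality condition.

The same proof gives the stated factor $\alpha(C)$ whenever $\beta\le16M^2$. Section 5, which the main proof does not use, extends this to $\beta\le125M^2$ and gives a counterexample with $M=1$ for every $\beta>128$.

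## 2 AUC formulation

Let $z_1,\dots,z_n$ be training examples $z=(x,y)\in\mathbb R^d\times\{\pm1\}$, with both labels present. Expectations over $z$ refer to the uniform distribution on these examples. This is the distribution the algorithm samples, and Dan and Sahoo use the same convention when they identify the full-sample gradient with the gradient of the objective.

Let $p_y$ be the probability of label $y$, and write $p=p_+$. Let $x_+$ and $x_-$ be independent draws from the two classes, with means $\bar x_+$ and $\bar x_-$, and put $\delta=x_+-x_-$. The problem is

$$
\min_{w\in\mathbb R^d} f(w)+\Omega(w),\qquad f(w)=p(1-p)\,\mathbb E\big[(1-w^T\delta)^2\big].
$$

We make the same two assumptions as Dan and Sahoo.

- The regularizer is $\beta$-strongly convex with $\beta>0$: for $g'\in\partial\Omega(w')$, we have $\Omega(w)\ge\Omega(w')+\langle g',w-w'\rangle+\frac\beta2\|w-w'\|^2$.
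- Every example satisfies $\|x\|\le M$.

Let $w^*$ be the unique minimizer. Adding the strong convexity inequalities at two points gives

$$
\langle g-g',w-w'\rangle\ge\beta\|w-w'\|^2\qquad\text{for } g\in\partial\Omega(w),\ g'\in\partial\Omega(w'). \tag{2}
$$

The Hessian of $f$ is the constant matrix $H=2p(1-p)\,\mathbb E[\delta\delta^T]$. Since $p(1-p)\le1/4$ and $\|\delta\|\le2M$,

$$
0\preceq H\preceq2M^2I. \tag{3}
$$

The stochastic gradient is defined through the saddle function

$$
\begin{aligned}
F(w,a,b,\zeta;z)={}&(1-p)(w^Tx-a)^2\,\mathbb I_{[y=1]}+p(w^Tx-b)^2\,\mathbb I_{[y=-1]}\\
&+2(1+\zeta)\,w^Tx\,\big(p\,\mathbb I_{[y=-1]}-(1-p)\,\mathbb I_{[y=1]}\big)-p(1-p)\zeta^2 .
\end{aligned}
$$

Namely, $G(w;z)$ is the partial gradient $\partial_wF$, evaluated at $a=w^T\bar x_+$, $b=w^T\bar x_-$ and $\zeta=b-a$. We will not need any saddle point property of $F$.

## 3 Method

Write $\operatorname{prox}_{\eta\Omega}(u)=\arg\min_w\{\eta\Omega(w)+\frac12\|w-u\|^2\}$.

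> **Algorithm 1** (VRSPAM; Dan and Sahoo, 2019).
>
> Input: a step size $\eta>0$, a stage length $m\ge1$, and a point $\tilde w_0$.
>
> For $s=1,2,\dots$:
>
> 1. Set $w_0=\tilde w_{s-1}$ and $\tilde\mu=\frac1n\sum_{i=1}^nG(w_0;z_i)$.
> 2. For $t=0,\dots,m-1$, draw $i_t$ uniformly and independently of the past, and set
> $$v_t=G(w_t;z_{i_t})-G(w_0;z_{i_t})+\tilde\mu,\qquad w_{t+1}=\operatorname{prox}_{\eta\Omega}(w_t-\eta v_t).$$
> 3. Set $\tilde w_s=w_m$.

## 4 Convergence Analysis

The analysis needs one lemma, which computes $G$.

**Lemma 1.** *For $z=(x,y)$,*

$$
G(w;z)=2p_{-y}\big(w^T(x-\bar x_{-y})-y\big)\,x,\qquad\text{and}\qquad \mathbb E_z\,G(w;z)=\nabla f(w).
$$

*In particular, $G(\cdot;z)$ is affine, and its linear part $A_z=2p_{-y}\,x(x-\bar x_{-y})^T$ satisfies $\|A_z\|\le4M^2$ and $\mathbb E_zA_z=H$.*

*Proof.* Differentiate $F$ and substitute $\zeta=b-a$:

$$
\begin{aligned}
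y=1:&\quad G=2(1-p)(w^Tx-a-1-\zeta)\,x=2(1-p)(w^Tx-b-1)\,x,\\
y=-1:&\quad G=2p\,(w^Tx-b+1+\zeta)\,x=2p\,(w^Tx-a+1)\,x.
\end{aligned}
$$

This is the claimed formula. Since $x_+$ and $x_-$ are independent, each class mean may be replaced under the expectation by a draw from that class. Hence

$$
\mathbb E_z\,G(w;z)=2p(1-p)\,\mathbb E\big[(w^T\delta-1)\,x_+-(w^T\delta-1)\,x_-\big]=\nabla f(w).
$$

Comparing linear parts gives $\mathbb E_zA_z=H$. Finally, the operator norm of $A_z$ is at most $2\cdot M\cdot2M$. ∎

We can now state the main theorem, with $C$, $D$ and $\alpha(\lambda)$ as in (1).

**Theorem 1.** *Let $0<\eta<\beta/(128M^4)$ and $m\ge1$. Then $C<1$, and $\alpha(\lambda)<1$ for every $\lambda\in[0,1]$. For every $s\ge0$, Algorithm 1 satisfies*

$$
\mathbb E\|\tilde w_s-w^*\|^2\le\alpha(1/3)^s\;\mathbb E\|\tilde w_0-w^*\|^2 .
$$

Since $\alpha$ is increasing in $\lambda$, the bound always holds with $\alpha(1)$, and it holds with $\alpha(C)=C^m+DC\frac{C^m-1}{C-1}$ whenever $C\ge1/3$.

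### 4.1 Bounding the update

Fix a stage. Write $e_t=w_t-w^*$, $u_t=v_t-\nabla f(w^*)$ and $A_t=A_{z_{i_t}}$. By Lemma 1, $\tilde\mu-\nabla f(w^*)=He_0$, so

$$
u_t=A_te_t+(H-A_t)e_0 . \tag{4}
$$

By Lemma 1 and (3), the two matrices have norms at most $4M^2$ and $6M^2$. The Cauchy–Schwarz inequality, with $4^2+3\cdot6^2=124\le128$, now gives for every draw

$$
\|u_t\|^2\le M^4\big(4\|e_t\|+6\|e_0\|\big)^2\le128M^4\Big(\|e_t\|^2+\tfrac13\|e_0\|^2\Big). \tag{5}
$$

### 4.2 Proof of Theorem 1

By first order optimality, $w_{t+1}=w_t-\eta(v_t+g)$ for some $g\in\partial\Omega(w_{t+1})$, and $g^*=-\nabla f(w^*)$ lies in $\partial\Omega(w^*)$. Thus

$$
e_{t+1}+\eta(g-g^*)=e_t-\eta u_t . \tag{6}
$$

Taking the inner product with $e_{t+1}$ and using (2) gives $(1+\eta\beta)\|e_{t+1}\|\le\|e_t-\eta u_t\|$.

Square this inequality and take the expectation $\mathbb E_t$ over $i_t$, given the past. By (4), $\mathbb E_tu_t=He_t$, so

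$$
(1+\eta\beta)^2\,\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-2\eta\,e_t^THe_t+\eta^2\,\mathbb E_t\|u_t\|^2 .
$$

Drop the middle term, which is nonpositive, and apply (5). With $r_t=\mathbb E\|e_t\|^2$, we obtain

$$
r_{t+1}\le Cr_t+\tfrac13Dr_0,\qquad\text{and so}\qquad r_m\le\alpha(1/3)\,r_0 .
$$

Applying this to each of the $s$ stages proves the bound.

Finally, the step size condition says that $128M^4\eta^2<\eta\beta$. Therefore $C+D<(1+2\eta\beta)/(1+\eta\beta)^2<1$, and for $\lambda\le1$,

$$
\alpha(\lambda)<C^m+(1-C)\sum_{j=0}^{m-1}C^j=1. \qquad ∎
$$

### 4.3 Complexity analysis

The correction does not affect the order of complexity found by Dan and Sahoo. Take $\eta=\beta/(256M^4)$ and $m=\lceil512M^4/\beta^2\rceil$. Then $C\le1/(1+\eta\beta)$ and $m\eta\beta\ge2$, so $C^m\le1/3$. Since $D<1-C$, we get $\alpha(1/3)\le C^m+1/3\le2/3$. A stage evaluates $G$ at most $n+2m$ times. Reducing the mean squared error to a fraction $\epsilon$ of its initial value therefore takes

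$$
\mathcal O\big((n+M^4/\beta^2)\log(1/\epsilon)\big)
$$

evaluations.

## 5 Range of the stated factor

This section determines, up to a narrow window, when the factor $\alpha(C)$ is valid. The Cauchy–Schwarz inequality gives $(1+\eta\beta)^2\le(1+128M^4\eta^2)\big(1+\beta^2/(128M^4)\big)$, that is,

$$
C\ge\Big(1+\frac{\beta^2}{128M^4}\Big)^{-1}. \tag{7}
$$

So Theorem 1 already gives the factor $\alpha(C)$ for all admissible $\eta$ and all $m$ when $\beta\le16M^2$. Bounding (4) in mean square extends the range.

**Proposition 1.** *Theorem 1 remains true with $\alpha(1/124)$ in place of $\alpha(1/3)$. Hence it holds with $\alpha(C)$ whenever $C\ge1/124$, and in particular whenever $\beta\le125M^2$.*

*Proof.* Fix $\xi\in\mathbb R^d$. Since $\xi^T(x_y-\bar x_{-y})=y\,\mathbb E[\xi^T\delta\mid x_y]$, Jensen's inequality gives

$$
\mathbb E\|A_z\xi\|^2\le4M^2\sum_{y=\pm1}p_y\,p_{-y}^2\;\mathbb E\big[(\xi^T\delta)^2\big]=2M^2\,\xi^TH\xi .
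$$

By (3), this is at most $4M^4\|\xi\|^2$. It also follows that

$$
\mathbb E\|(H-A_z)\xi\|^2=\mathbb E\|A_z\xi\|^2-\|H\xi\|^2\le2M^2\|\xi\|\|H\xi\|-\|H\xi\|^2\le M^4\|\xi\|^2 .
$$

Apply Minkowski's inequality to (4), and then Cauchy–Schwarz with $2^2+124=128$:

$$
\mathbb E_t\|u_t\|^2\le M^4\big(2\|e_t\|+\|e_0\|\big)^2\le128M^4\Big(\|e_t\|^2+\tfrac1{124}\|e_0\|^2\Big).
$$

Use this in place of (5) in Section 4.2. The last claim follows from (7), because $1+125^2/128<124$. ∎

The constants $1/124$ and $125$ are close to the best possible.

**Proposition 2.** *There is a two-point data set with $M=1$ for which the following holds. Let $\Omega(w)=\frac\beta2\|w\|^2$ with any $\beta>128$, and take the admissible step size $\eta=1$. Then, for a suitable $\tilde w_0$ and all sufficiently large $m$,*

$$
\mathbb E\|\tilde w_1-w^*\|^2>\alpha(C)\,\|\tilde w_0-w^*\|^2 .
$$

*These examples realize every value $C\in(0,1/129)$. For $\beta=256$, the inequality already holds at $m=2$.*

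*Proof.* For each label $y=\pm1$, take the single example $x=(y,1)^T/\sqrt2$. Then $p=1/2$, and Lemma 1 gives

$$
A_z=\begin{pmatrix}1&0\\y&0\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
$$

Start from $e_0=(1,0)^T$. Write $e_t=(c_t,h_t)^T$, and let $y_t$ be the label drawn at step $t$. Here $g-g^*=\beta e_{t+1}$, so (4) and (6) give

$$
(1+\beta)\,e_{t+1}=\big(0,\;h_t+y_t(1-c_t)\big)^T .
$$

Put $q=(1+\beta)^{-2}$. For $t\ge1$ we have $c_t=0$, and $y_t$ is a uniform sign independent of $h_t$. Thus $r_{t+1}=q(r_t+1)$, and $r_m\ge q$ for every $m\ge2$.

On the other hand, $D=128q$ and $C=129q$. As $\beta$ ranges over $(128,\infty)$, the value of $C$ ranges over $(0,1/129)$. Hence

$$
\lim_{m\to\infty}\alpha(C)=\frac{128\,C}{1-C}\;q<q .
$$

For $\beta=256$ and $m=2$, we have $\alpha(C)=C^2+DC(1+C)<3C^2=\frac{49923}{66049}\,q<q$. ∎

## 6 Conclusion

Once the stochastic gradient of VRSPAM is written in closed form, geometric convergence follows from a triangle inequality and one expanded square. The proof covers every step size, stage length and regularizer allowed by Dan and Sahoo, and it improves the factor that their argument establishes. Their stated factor cannot be proved without a restriction: it is valid for $C\ge1/124$ and can fail at every $C<1/129$. We have not located the exact threshold between these two values.

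## References

Balamurugan, P. and Bach, F. (2016). Stochastic variance reduction methods for saddle-point problems. *NeurIPS*. arXiv:1605.06398.

Dan, S. and Sahoo, D. (2019). Variance reduced stochastic proximal algorithm for AUC maximization. arXiv:1911.03548. Also in *ECML PKDD* 2021. Our comments refer to the arXiv text.

Du, S. S., Chen, J., Li, L., Xiao, L. and Zhou, D. (2017). Stochastic variance reduction methods for policy evaluation. *ICML*. arXiv:1702.07944.

Fareed, K. and Lodhi, A. (2026). Variance reduction note 7: The convergence of Prox-SVRG. arXiv:2612.09832.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Natole, M., Ying, Y. and Lyu, S. (2018). Stochastic proximal algorithms for AUC maximization. *ICML*.

Tan, C., Ma, S., Dai, Y.-H. and Qian, Y. (2016). Barzilai-Borwein step size for stochastic gradient descent. *NeurIPS*. arXiv:1605.04131.

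Xiao, L. and Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075.

Ying, Y., Wen, L. and Lyu, S. (2016). Stochastic online AUC maximization. *NeurIPS*.
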